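\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rand}{\mathrm{rand}}
\newcommand{\ep}{\epsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cyc}[1]{\langle #1\rangle}

\title{A Homophily Measure for Directed Graphs, Hypergraphs,\\ and Graphs with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homophily measure quantifies how strongly edges favor nodes with equal labels. Mironov and Prokhorenkova constructed a measure, unbiased homophily, that has seven desirable properties on undirected graphs, and showed that no measure has them on all directed graphs. We strengthen their existence theorem with a new measure, \emph{robust homophily}. It has all seven properties on undirected graphs, on uniform hypergraphs, and on directed graphs in which every class has an incoming and an outgoing edge. On the remaining directed graphs, we describe its exceptions exactly and prove that they are unavoidable. Robust homophily is also close to its baseline on finite random graphs with any number of classes: under the configuration model, its expected deviation is $O(H^{-1/2})$, where $H$ is the number of homophilic edges predicted by the class degrees. For undirected graphs, no measure with minimal agreement can converge to its baseline unless $H\to\infty$, while unbiased homophily can converge to its minimum even when $H\to\infty$. A variant of our measure has all seven properties on hypergraphs with edges of mixed sizes.
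\end{abstract}

\section{Introduction}

In many networks, each node belongs to a class: a paper has a topic, a product has a category, a person has an occupation. Such a network is \emph{homophilic} if its edges tend to stay within classes and \emph{heterophilic} if they tend to join different classes. A \emph{homophily measure} turns this tendency into a number. These numbers are used to compare datasets, so their meaning should not depend on how many classes there are or how large they are.

\citet{platonov} made this requirement precise through a list of desirable properties and asked whether one measure can have all of them. \citet{mironov} formalized the list in terms of class adjacency matrices, added class symmetry and continuity, and proved that their \emph{unbiased homophily} has all seven resulting properties on undirected graphs. They also proved that the properties are contradictory on the set of all directed graphs. Finding a good measure for directed graphs, and treating hypergraphs, were left open.

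A further question concerns undirected graphs themselves. In~\cite{mironov}, the constant baseline property fixes the value of a measure on an idealized matrix that describes random mixing. In~\cite{platonov}, it asks for convergence on actual random graphs. The first version does not imply the second when the number of classes grows. In fact, we show that unbiased homophily can report almost complete heterophily on purely random graphs with many homophilic edges.

We address these questions with one measure, \emph{robust homophily}. It has all seven properties on undirected graphs and uniform hypergraphs, and on directed graphs in which every class has an incoming and an outgoing edge. Moreover, take any family of directed graphs that includes those with edges between all ordered pairs of classes. If some measure has all the properties on this family, then robust homophily has them too.

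Next, we bound the deviation of robust homophily from its baseline on random graphs, uniformly over the degrees and labels. For undirected graphs and hypergraphs, it converges to the baseline whenever this is possible for a measure with minimal agreement. For a graph with $m$ balanced classes, it suffices that the number of edges grows faster than $m$, whereas unbiased homophily fails with $o(m^2)$ edges. Finally, we extend the seven properties to hypergraphs with edges of mixed sizes, and show that the randomization monotonicity proposed in~\cite{mironov} cannot be added to the list in the directed case.

In short, the existence theorem of~\cite{mironov} holds in much greater generality and with a stronger baseline guarantee.

\section{Background on Homophily Measures}\label{sec:background}

We first set up notation that covers graphs and hypergraphs together. Fix $k\ge2$. In a \emph{$k$-graph}, each edge is a $k$-tuple of nodes. The tuples are ordered in a \emph{directed} $k$-graph and unordered in an \emph{undirected} one, and $k=2$ gives ordinary graphs. Repeated nodes, multiple edges, and non-negative weights are allowed. Each node has a label in $[m]=\{1,\dots,m\}$, and the \emph{type} $\tau\in[m]^k$ of an edge is the tuple of its labels. A type is \emph{homophilic} if all its labels coincide. The other types are \emph{heterophilic} and form the set $\cT$.

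\begin{definition}
The \emph{class adjacency tensor} $C=(c_\tau)$ lists the total weight of the edges of each type. An undirected edge is split equally among its $k!$ orderings, so in that case $C$ is symmetric. We write
\[
c_i=c_{(i,\dots,i)},\qquad p=p(C)=\sum_i c_i,\qquad q=q(C)=\sum_{\tau\in\cT}c_\tau .
\]
\end{definition}

For $k=2$, the matrix $C/(p+q)$ is the normalized class adjacency matrix of~\cite{mironov}. A \emph{product tensor} has the form $Z_\tau=x^1_{\tau_1}\cdots x^k_{\tau_k}$ with non-negative vectors $x^1,\dots,x^k$. It describes edges drawn independently of the labels. For $C\ne0$, let $\rand(C)$ be the product tensor with the same $k$ marginals as $C$. Thus, $C$ is a product tensor exactly when $C=\rand(C)$.

The following measures are defined for undirected graphs. In their formulas, we normalize $p+q=1$ and put $a_i=\sum_jc_{ij}$.

\textbf{Edge homophily} is $h_{edge}=p$.

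\textbf{Adjusted homophily}~\cite{newman,platonov} is $h_{adj}=(p-\sum_ia_i^2)/(1-\sum_ia_i^2)$. It lacks minimal agreement and monotonicity~\cite{platonov}.

\textbf{Unbiased homophily}~\cite{mironov} can be written as
\begin{equation}\label{eq:unb}
h^\alpha_{unb}=\frac{\xi^2-1}{\xi^2+1-2p}+\alpha\min(\xi,1),\qquad \xi=\sum_i\sqrt{c_{ii}} .
\end{equation}
Theorem~5.1 of~\cite{mironov} states that for $\alpha>0$ it has the seven properties of Section~\ref{sec:properties} on undirected graphs, with maximum $1+\alpha$, baseline $\alpha$, and minimum $-1$. This is the result that we improve.

For directed graphs, the closest positive result comes from the evaluation of classifiers. \citet{gosgens} show that symmetric balanced accuracy has both agreement properties, monotonicity, and a constant baseline when the number of classes is fixed. Its baseline is $1/m$, so it is not comparable across datasets. For hypergraphs, measures were proposed in~\cite{veldt,sarker,kumar}; see~\cite{laber} for a survey. To our knowledge, none has been shown to have the properties below. Our homophilic edges are the homogeneous groups of~\cite{sarker}. The impossibility results of~\cite{veldt} concern finer notions, which grade mixed edges by their composition.

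\paragraph{Configuration model} Fix labeled nodes and their degrees, so that there are $M$ edges and at least two classes have stubs (edge ends). In the undirected model, the $kM$ stubs are placed uniformly at random in an $M\times k$ array. In the directed model, each position $s\in[k]$ has its own $M$ stubs, which are placed uniformly in column $s$, independently of the other columns. The rows of the array are the edges. Let $a^s_i$ be the share of class $i$ among the stubs available for position $s$; in the undirected model, $a^s_i=a_i$. Put
\begin{equation}\label{eq:H}
\lambda_\tau=M\prod_{s=1}^ka^s_{\tau_s},\qquad H=\sum_i\lambda_i .
\end{equation}
Then $\rand(C)=\lambda$ for every outcome, and $H$ is the number of homophilic edges predicted by the class degrees.

\section{Bias on Finite Graphs}\label{sec:bias}

A measure has \emph{asymptotic constant baseline}~\cite{platonov} if it converges in probability to its baseline under the configuration model. Unbiased homophily can fail this test.

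\begin{proposition}\label{prop:bias}
Consider the undirected configuration model with $k=2$ and $m\to\infty$ classes of equal total degree. If $M/m\to\infty$ and $M/m^2\to0$, then $H\to\infty$, but $h^\alpha_{unb}\to-1$ in probability for every $\alpha\ge0$.
\end{proposition}

\begin{proof}
Here $H=M/m$. Let $L_i$ be the number of edges inside class $i$ and let $D=2M/m$. Then $\E L_i=\binom D2/(2M-1)\le M/m^2$. Since $L_i$ is an integer, $\xi=\sum_i\sqrt{L_i/M}\le\sum_iL_i/\sqrt M$. Hence $\E\xi\le\sqrt M/m\to0$. The claim follows from~\eqref{eq:unb}, where $p\le\xi^2$.
\end{proof}

\paragraph{Example} The bias can persist when a constant fraction of the edges is homophilic. Give a quarter of the stubs to each of two classes, and put every other stub in a class of its own. Then $H\ge M/8$, $p\to1/8$, and $\xi\to1/2$. So $h^0_{unb}$ converges to $-3/4$, although its baseline is $0$.

\section{Desirable Properties of Homophily Measures}\label{sec:properties}

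A class is \emph{empty} if it occurs in no type of positive weight. Let $\cM$ be the set of non-negative tensors, for all $m$, with at least two non-empty classes. For undirected graphs, this is the restriction made in~\cite{mironov}. A \emph{homophily measure} on a family $\cF\subseteq\cM$ is a function $h\colon\cF\to\mathbb R$ that takes equal values on proportional tensors.

We write $C\preceq C'$ if $c_i\le c'_i$ for all $i$ and $c_\tau\ge c'_\tau$ for all $\tau\in\cT$. In words, $C'$ is obtained by adding homophilic edges and removing heterophilic ones. If also $C\ne C'$, we write $C\prec C'$. The following properties are those of~\cite{platonov,mironov}, stated for any $k$. All tensors in them range over $\cF$.

\begin{property}
\emph{Monotonicity}: $h(C)<h(C')$ whenever $C\prec C'$, $q(C)>0$, and $p(C')>0$.
\end{property}

This includes both the homo-monotonicity and the hetero-monotonicity of~\cite{mironov}.

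\begin{property}
\emph{Minimal agreement}: $h(C)\ge R_{min}$, with equality exactly when $p(C)=0$.
\end{property}

\begin{property}
\emph{Maximal agreement}: $h(C)\le R_{max}$, with equality exactly when $q(C)=0$.
\end{property}

\begin{property}
\emph{Empty class tolerance}: adding an empty class does not change $h$.
\end{property}

\begin{property}
\emph{Constant baseline}: $h(Z)=R_{base}$ for every product tensor $Z$.
\end{property}

\begin{property}
\emph{Class symmetry}: renaming the classes does not change $h$.
\end{property}

\begin{property}
\emph{Continuity}: for each $m$, the function $h$ is continuous, also at tensors with empty classes.
\end{property}

\section{A Measure for Graphs and Hypergraphs}

\subsection{Robust Homophily}

Let $\sigma$ be the cyclic shift of a type, and put $\cyc{C}_\tau=\prod_{r=0}^{k-1}c_{\sigma^r\tau}$. Every product tensor satisfies
\begin{equation}\label{eq:identity}
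\cyc{Z}_\tau=Z_{\tau_1}\cdots Z_{\tau_k},
\end{equation}
since both sides equal $\prod_{s,s'}x^{s'}_{\tau_s}$. For $k=2$, this reads $Z_{ij}Z_{ji}=Z_{ii}Z_{jj}$. We write $[x]_+=\max(x,0)$.

\begin{definition}
The \emph{homophilic excess} of $C$ is
\[
P(C)=\Big[\,p-\frac{Q}{p^{k-1}}\Big]_+,\qquad Q=\sum_{\tau\in[m]^k}\cyc{C}_\tau ,
\]
with $P(C)=0$ if $p=0$. A number $t\ge0$ is \emph{feasible} for $C$ if some product tensor $Z$ satisfies
\begin{equation}\label{eq:feasible}
Z_i\le c_i+t\quad\text{for all }i,\qquad Z_\tau\ge c_\tau-t\quad\text{for all }\tau\in\cT .
\end{equation}
The \emph{heterophilic excess} $N(C)$ is the infimum of the feasible numbers.
\end{definition}

We define \emph{robust homophily} as
\begin{equation}\label{eq:rob}
h_{rob}(C)=\frac{P}{P+q}-\frac{qN}{qN+p(p+q)} ,
\end{equation}
where the second fraction is set to $1$ if $p=N=0$. We denote the two fractions by $h_+$ and $h_-$.

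\paragraph{Interpretation} The quantity $p^k-Q$ adds up the violations of~\eqref{eq:identity} over all types, so $P$ is positive when there is an overall surplus of homophilic edges. The quantity $N$ is the smallest correction per type that makes $C$ at least as homophilic as some product tensor. We are free to choose that tensor, which is what makes $N$ monotone. Since the correction is counted per type, the random errors of many rare types do not add up.

Comparing $c_{ij}c_{ji}$ with $c_{ii}c_{jj}$ is classical~\cite{yule,darroch}, and it is also the idea behind unbiased homophily. Measuring the distance to an upward closed set along a fixed direction is a standard device in vector optimization~\cite{gerth}.

\paragraph{Theoretical guarantees} Let $\cD\subset\cM$ consist of the matrices in which every non-empty class has a non-zero row and a non-zero column. These describe the directed graphs in which each class present has an outgoing and an incoming edge; an edge inside the class counts as both. A tensor is \emph{positive} if all its entries are positive. The next two theorems are proved in Appendices~\ref{app:properties} and~\ref{app:random}.

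\begin{theorem}\label{thm:main}
The measure $h_{rob}$ has Properties 1--7, with $R_{max}=1$, $R_{base}=0$, and $R_{min}=-1$, on each of the following families:
\begin{enumerate}
\item[(a)] all undirected $k$-graphs, for any $k\ge2$;
\item[(b)] the family $\cD$ of directed graphs;
\item[(c)] for any $k\ge2$, every family $\cF\subseteq\cM$ that contains the positive tensors of $\cM$ and on which some measure has Properties 1--7.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:random}
Let $C$ be drawn from the configuration model, and let $H$ be as in~\eqref{eq:H}.
\begin{enumerate}
\item[(a)] There is a constant $K$, depending only on $k$, such that for all degrees and labels with $H>0$,
\[
\E|h_{rob}(C)|\le K H^{-\gamma}.
\]
Here $\gamma=1/2$ in the undirected model and $\gamma=1/k$ in the directed model.
\item[(b)] In the undirected model, suppose that $M\to\infty$ and $H$ stays bounded. Then every measure with minimal agreement equals $R_{min}$ with probability bounded away from zero for large $M$.
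\end{enumerate}
\end{theorem}

Consider any sequence of undirected configuration models with $M\to\infty$. If some measure with minimal agreement converges in probability to a constant above its minimum, then part~(b), applied to subsequences, gives $H\to\infty$. By part~(a), $h_{rob}$ then converges to its baseline. So the condition $H\to\infty$ cannot be weakened. We make no such claim about the exponent $\gamma$. Table~\ref{tab:compare} summarizes the comparison with~\cite{mironov}.

\begin{table}[ht]
\centering
\caption{Guarantees for unbiased and robust homophily}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & $h^\alpha_{unb}$, $\alpha>0$ & $h_{rob}$\\
\midrule
Properties 1--7, undirected graphs & yes & yes\\
Properties 1--7, undirected $k$-graphs with $k\ge3$ & not defined & yes\\
Properties 1--7, directed graphs in $\cD$ & not defined & yes\\
Converges to the baseline whenever $H\to\infty$ & no & yes\\
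\bottomrule
\end{tabular}
\end{table}

\paragraph{Computing robust homophily} For graphs, $p=\operatorname{tr}C$ and $Q=\operatorname{tr}(C^2)$. For a symmetric tensor, $t$ is feasible exactly when $c_\tau-t\le\prod_s(c_{\tau_s}+t)^{1/k}$ for all $\tau\in\cT$. Necessity follows from~\eqref{eq:identity}, and for sufficiency we take $x^s_i=(c_i+t)^{1/k}$. For undirected graphs, solving for $t$ gives
\[
N(C)=\max_{i<j:\ c_{ij}>0}\frac{[c_{ij}^2-c_{ii}c_{jj}]_+}{c_{ii}+c_{jj}+2c_{ij}},
\]
where an empty maximum is $0$. In the directed case, $N$ is found by bisection, because~\eqref{eq:feasible} is a system of linear inequalities in the variables $\log x^s_i$.

\subsection{Sensitivity to Homophily}

A measure could meet Theorem~\ref{thm:random}(a) by staying near zero on almost all graphs. The next proposition, proved in Appendix~\ref{app:rest}, shows that robust homophily does not behave in this way.

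\begin{proposition}\label{prop:scale}
\begin{enumerate}
\item[(a)] Let $a$ be a probability vector with at least two positive entries, let $\rho\in[0,1]$, and let $C=\rho\operatorname{diag}(a)+(1-\rho)aa^{\top}$. Then $\rho\le h_{rob}(C)\le2\rho/(1+\rho)$.
\item[(b)] Let $C\in\cM$ have $p+q=1$, $p>0$, and all entries at most $\delta$. Then $p-2\delta/p\le h_{rob}(C)\le p$.
\end{enumerate}
\end{proposition}

In part~(a), a fraction $\rho$ of the edges is planted inside the classes and the rest is random. The bounds depend neither on the number of classes nor on their sizes. Part~(b) says that $h_{rob}$ is close to edge homophily when every single type is rare.

\section{Homophily for Directed Graphs}\label{sec:directed}

No measure has all the properties on all directed graphs~\cite{mironov}. We now locate the obstruction exactly.

\begin{definition}
A tensor $C\in\cM$ is \emph{degenerate} if $p=N=0$. It is \emph{neutral} if $p>0$ and $P=N=0$.
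\end{definition}

\begin{proposition}\label{prop:all}
On the whole of $\cM$, the measure $h_{rob}$ has minimal and maximal agreement, empty class tolerance, and class symmetry. It is continuous at every non-degenerate tensor and vanishes on every non-degenerate product tensor. Monotonicity holds for every pair $C\prec C'$, unless both tensors are neutral, in which case both values are $0$.
\end{proposition}

\begin{proposition}\label{prop:forced}
Let $\cF$ contain the positive tensors of $\cM$, and let $g$ be a measure on $\cF$ with monotonicity, minimal agreement, constant baseline, and continuity. Then $\cF$ contains no degenerate tensor, and $g=R_{base}$ on all neutral tensors in $\cF$.
\end{proposition}

For graphs, both exceptions have a simple description. The \emph{class graph} of a matrix $C$ has an arc $i\to j$ whenever $i\ne j$ and $c_{ij}>0$. For any tensor, put $S=\{i:c_i>0\}$.

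\begin{proposition}\label{prop:digraph}
Let $k=2$ and $C\in\cM$. Then $C$ is degenerate if and only if $S$ is empty and the class graph is acyclic. It is neutral if and only if $S$ is non-empty, the $S\times S$ submatrix has rank one, and no class outside $S$ lies on a directed cycle of the class graph.
\end{proposition}

These three propositions are proved in Appendix~\ref{app:properties}. The two counterexamples in~\cite{mironov} use a degenerate matrix and a comparable pair of neutral matrices, respectively. Our results show that there is no third kind of contradiction.

\paragraph{Randomization monotonicity} As a possible substitute for monotonicity, \citet{mironov} propose that mixing $C$ with $\rand(C)$ should move the measure towards $R_{base}$ without crossing it. In particular,
\begin{equation}\label{eq:rm}
g(C)>R_{base}\quad\Longrightarrow\quad g(C+\rand(C))\ge R_{base}.
\end{equation}
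Since Properties 1--7 are consistent on $\cD$, one may hope to have~\eqref{eq:rm} there as well. This is impossible.

\begin{proposition}
No measure $g$ on $\cD$ has monotonicity, constant baseline, continuity, and~\eqref{eq:rm}.
\end{proposition}

\begin{proof}
For $\ep>0$, consider
\[
A_\ep=\begin{bmatrix}\ep&1&0&0\\0&\ep&1&0\\0&0&\ep&1\\0&0&0&\ep\end{bmatrix},\qquad
B=\frac13\begin{bmatrix}0&0&0&0\\0&1&4&0\\0&1&1&0\\0&0&0&0\end{bmatrix}.
\]
The product matrix $Z_{ij}=\ep^{1+i-j}$ satisfies $Z\prec A_\ep$, so $g(A_\ep)>R_{base}$. Obtain $B_\ep$ from $A_\ep+\rand(A_\ep)$ by removing all heterophilic edges that touch class $1$ or class $4$. Its diagonal is positive, so $B_\ep\in\cD$. By~\eqref{eq:rm} and monotonicity, $g(B_\ep)\ge R_{base}$.

As $\ep\to0$, the row and column sums of $A_\ep$ tend to $(1,1,1,0)$ and $(0,1,1,1)$. Hence $B_\ep\to B\in\cD$ and $g(B)\ge R_{base}$. However, replacing the $4$ in $B$ by $1$ gives a product matrix, so $g(B)<R_{base}$.
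\end{proof}

\section{Hypergraphs with Edges of Mixed Sizes}

An undirected hypergraph with edges of several sizes is described by a finite collection of symmetric tensors $C^{(k)}$, one for each size $k\ge2$. As before, at least two classes are non-empty overall. Let $p$ and $q$ be the totals over all sizes, and apply $\preceq$ to each size. Random mixing now means $C^{(k)}=w_ka^{\otimes k}$ with $w_k\ge0$ and a common vector $a$, and constant baseline refers to these collections. Put
\[
\tilde N=\sum_kN(C^{(k)}),\qquad
\tilde P=\sum_kP(C^{(k)})+\sum_{k,l}\sum_{i\ne j}\Big[\sqrt{c^{(k)}_ic^{(l)}_j}-\sqrt{c^{(k)}_{i\dots ij}\,c^{(l)}_{j\dots ji}}\Big]_+ .
\]
The last sum detects classes that prefer different edge sizes.

\begin{theorem}\label{thm:mixed}
On undirected hypergraphs with edges of mixed sizes, the measure
\[
\tilde h=\frac{p\tilde P}{p\tilde P+q(p+q)}-\frac{q\tilde N}{q\tilde N+p(p+q)}
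\]
has Properties 1--7, with $R_{max}=1$, $R_{base}=0$, and $R_{min}=-1$.
\end{theorem}

The proof is in Appendix~\ref{app:rest}.

\section{Conclusion}

We have shown that the seven desirable properties can be met on hypergraphs and, apart from explicitly described and unavoidable exceptions, on directed graphs. On undirected graphs, robust homophily has the same seven properties as unbiased homophily, and it also converges to its baseline on random graphs under the weakest possible condition.

Our results are theoretical, and a comparison on real datasets remains to be done. We do not know whether randomization monotonicity is compatible with Properties 1--7 on undirected graphs. It would also be interesting to treat the baseline for simplicial complexes from~\cite{sarker}, which conditions on the lower-dimensional faces.

\begin{thebibliography}{13}

\bibitem[Platonov et~al.(2023)]{platonov}
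O.~Platonov, D.~Kuznedelev, A.~Babenko, and L.~Prokhorenkova.
Characterizing graph datasets for node classification: Homophily--heterophily dichotomy and beyond.
\emph{NeurIPS}, 2023. arXiv:2209.06177.

\bibitem[Mironov and Prokhorenkova(2024)]{mironov}
M.~Mironov and L.~Prokhorenkova.
Revisiting graph homophily measures.
\emph{Learning on Graphs Conference}, 2024. arXiv:2412.09663.

\bibitem[Newman(2003)]{newman}
M.~E.~J. Newman. Mixing patterns in networks. \emph{Physical Review E}, 67:026126, 2003.

\bibitem[G\"osgens et~al.(2021)]{gosgens}
M.~G\"osgens, A.~Zhiyanov, A.~Tikhonov, and L.~Prokhorenkova.
Good classification measures and how to find them. \emph{NeurIPS}, 2021. arXiv:2201.09044.

\bibitem[Veldt et~al.(2021)]{veldt}
N.~Veldt, A.~R. Benson, and J.~Kleinberg.
Combinatorial characterizations and impossibilities for higher-order homophily. arXiv:2103.11818, 2021.

\bibitem[Sarker et~al.(2022)]{sarker}
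A.~Sarker, N.~Northrup, and A.~Jadbabaie.
Generalizing homophily to simplicial complexes. arXiv:2207.11335, 2022.

\bibitem[Kumar et~al.(2025)]{kumar}
Kumar, Saxena, and Meena.
Perplexity-homophily index: Homophily through diversity in hypergraphs. arXiv:2511.19170, 2025.

\bibitem[Laber and Klein(2026)]{laber}
M.~Laber and B.~Klein. A guide to higher-order homophily. arXiv:2606.02537, 2026.

\bibitem[Yule(1912)]{yule}
G.~U. Yule. On the methods of measuring association between two attributes.
\emph{Journal of the Royal Statistical Society}, 75, 1912.

\bibitem[Darroch and McCloud(1986)]{darroch}
J.~N. Darroch and P.~I. McCloud. Category distinguishability and observer agreement.
\emph{Australian Journal of Statistics}, 28, 1986.

\bibitem[Gerth and Weidner(1990)]{gerth}
C.~Gerth and P.~Weidner. Nonconvex separation theorems and some applications in vector optimization.
\emph{Journal of Optimization Theory and Applications}, 67, 1990.

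\bibitem[Fiedler and Pt\'ak(1967)]{fiedler}
M.~Fiedler and V.~Pt\'ak. Diagonally dominant matrices. \emph{Czechoslovak Mathematical Journal}, 17, 1967.

\bibitem[Janson et~al.(2000)]{jlr}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:properties}

\subsection{The Two Excesses}

\begin{lemma}\label{lem:PN}
The following hold for all non-negative tensors.
\begin{enumerate}
\item[(a)] The functions $P$ and $N$ are continuous and homogeneous of degree one. They vanish on product tensors, and they are unchanged by renaming classes or adding empty ones.
\item[(b)] If $C\preceq C'$, then $N(C)\ge N(C')$ and $P(C)\le P(C')$. The last inequality is strict if $p(C)<p(C')$ and $P(C')>0$.
\item[(c)] If $P(C)=N(C)=0$, then $\cyc{C}_\tau=\prod_sc_{\tau_s}$ for all $\tau$. If also $S\ne\emptyset$, then the restriction of $C$ to $S^k$ is a positive product tensor.
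\end{enumerate}
\end{lemma}

\begin{proof}
(a) Taking $Z=0$ shows that $N\le\max_\tau c_\tau$. By~\eqref{eq:feasible}, $N$ is $1$-Lipschitz in the maximum norm. The function $P$ is continuous where $p>0$, and the bound $0\le P\le p$ gives continuity where $p=0$. For a product tensor, $t=0$ is feasible, and $Q=p^k$ by~\eqref{eq:identity}. A product tensor remains one when we pad it with zeros or delete a class, so empty classes do not affect $N$. The other claims are immediate.

(b) A number feasible for $C$ is feasible for $C'$. Next, let $p>0$. Decreasing a heterophilic entry does not increase $Q$. The entry $c_i$ enters $Q$ only through the term $c_i^k$. With $u=c_i/p$, we get
\begin{equation}\label{eq:derivative}
\frac{\partial}{\partial c_i}\Big(p-\frac Q{p^{k-1}}\Big)=1-ku^{k-1}+(k-1)\frac Q{p^k}\ge1-ku^{k-1}+(k-1)u^k .
\end{equation}
By the AM--GM inequality, the right side is non-negative, and it is positive for $u<1$. If $P(C)=0$, both claims about $P$ are trivial. If $P(C)>0$, then $Q<p^k$, so at least two of the $c_i$ are positive. Then $u<1$ throughout any increase of the homophilic entries, and both claims follow.

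(c) For each $t>0$, choose $Z^t$ satisfying~\eqref{eq:feasible}. By~\eqref{eq:identity}, for $\tau\in\cT$,
\begin{equation}\label{eq:sandwich}
\prod_r[c_{\sigma^r\tau}-t]_+\le\prod_rZ^t_{\sigma^r\tau}=\prod_sZ^t_{\tau_s}\le\prod_s(c_{\tau_s}+t).
\end{equation}
Letting $t\to0$ gives $\cyc{C}_\tau\le\prod_sc_{\tau_s}$; for homophilic types, this is an identity. The two sides sum over $\tau$ to $Q$ and $p^k$. If $p>0$, then $P=0$ means $Q\ge p^k$, which forces equality for every $\tau$. If $p=0$, both sides vanish.

The last claim is trivial for $|S|=1$, so let $|S|\ge2$. For heterophilic $\tau\in S^k$, both ends of~\eqref{eq:sandwich} tend to the same positive limit. The two inequalities hold factor by factor, so $Z^t_{\sigma^r\tau}\to c_{\sigma^r\tau}$ and $Z^t_{\tau_s}\to c_{\tau_s}$. Thus, $Z^t\to C$ on $S^k$. Non-zero product tensors are the fixed points of the continuous map $\rand$, so the limit is a product tensor. Its homophilic entries are positive, hence so are all its factors.
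\end{proof}

\subsection{Proof of Proposition~\ref{prop:all}}

\paragraph{Continuity} If $q=0$, then at least two of the $c_i$ are positive, so $Q=\sum_ic_i^k<p^k$ and $P>0$. Hence the first denominator in~\eqref{eq:rob} is positive on $\cM$. The second vanishes only at degenerate tensors. Now apply Lemma~\ref{lem:PN}(a), which also shows that $h_{rob}$ is scale-invariant.

\paragraph{Maximal and minimal agreement} Both $h_+$ and $h_-$ lie in $[0,1]$. If $q=0$, then $h_+=1$ and $h_-=0$; otherwise $h_+<1$. If $p=0$, then $h_+=0$ and $h_-=1$; otherwise $h_-<1$.

\paragraph{Constant baseline} A non-degenerate product tensor is neutral, and $h_+=h_-=0$ on neutral tensors.

\paragraph{Monotonicity} Let $C\prec C'$ with $q(C)>0$ and $p(C')>0$. If $p(C)=0$ or $q(C')=0$, the agreement properties give a strict increase. So assume that $p$ and $q$ are positive for both tensors. Then $h_+$ and $h_-$ are obtained by applying the increasing function $x/(1+x)$ to
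\[
\frac Pq\qquad\text{and}\qquad\frac Np\cdot\frac q{p+q},
\]
respectively. By Lemma~\ref{lem:PN}(b), the first quantity does not decrease from $C$ to $C'$, and the second does not increase.

Since $C\ne C'$, either $p$ strictly increases or $q$ strictly decreases. If $P(C')>0$, the first quantity strictly increases in both cases, again by Lemma~\ref{lem:PN}(b). If $N(C)>0$, the second strictly decreases, because $q/(p+q)$ does. Otherwise $P(C')=N(C)=0$. Then $P(C)=N(C')=0$ as well, and both tensors are neutral.

\paragraph{Empty class tolerance and class symmetry} These follow from Lemma~\ref{lem:PN}(a). \qed

\subsection{Proof of Proposition~\ref{prop:forced}}

Minimal agreement, applied to a positive product tensor, gives $R_{base}>R_{min}$. Let $C\in\cF$ have $N(C)=0$, and let $t>0$. Take a product tensor that shows the feasibility of $t/2$ and slightly increase its factors. This gives a positive product tensor $Z$ satisfying~\eqref{eq:feasible}. Define $C^t$ by
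\[
c^t_i=c_i+t,\qquad c^t_\tau=\min(Z_\tau,c_\tau+t)\quad(\tau\in\cT).
\]
This tensor is positive and $Z\preceq C^t$, so $g(C^t)\ge R_{base}$. Its entries are within $t$ of those of $C$. By continuity, $g(C)\ge R_{base}>R_{min}$. Hence $p(C)>0$, and $\cF$ contains no degenerate tensor.

Now let $C$ be neutral. By Lemma~\ref{lem:PN}(c), its restriction to $S^k$ is a product of positive vectors. Extend these vectors by the value $\delta>0$ outside $S$, and call their product $Z^\delta$. Define $B^\delta$ by $b^\delta_i=Z^\delta_i$ and $b^\delta_\tau=\max(c_\tau,Z^\delta_\tau)$ for $\tau\in\cT$. Then $B^\delta$ is positive, $B^\delta\preceq Z^\delta$, and $B^\delta\to C$ as $\delta\to0$. Therefore $g(C)\le R_{base}$, and so $g(C)=R_{base}$. \qed

\subsection{Proof of Proposition~\ref{prop:digraph}}

We use the classical cycle argument for diagonal scaling (cf.~\cite{fiedler}). We claim that $N(C)=0$ if and only if
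\begin{equation}\label{eq:cycle}
c_{i_1i_2}c_{i_2i_3}\cdots c_{i_\ell i_1}\le c_{i_1}\cdots c_{i_\ell}
\end{equation}
for all distinct classes $i_1,\dots,i_\ell$ with $\ell\ge2$. Product matrices satisfy~\eqref{eq:cycle} with equality, so necessity follows from~\eqref{eq:feasible} as $t\to0$.

Conversely, assume~\eqref{eq:cycle} and let $t>0$. Give each arc $i\to j$ the weight $c_{ij}/(c_j+t)$. The product of the weights around any cycle is at most $1$. So there is a largest product $x_i$ of weights along a walk from $i$, where the empty walk has product $1$. Then $x_i\ge x_jc_{ij}/(c_j+t)$ for $i\ne j$. Hence $Z_{ij}=x_i(c_j+t)/x_j$ satisfies~\eqref{eq:feasible}, which proves the claim.

If $S=\emptyset$, then~\eqref{eq:cycle} says that the class graph is acyclic. This describes the degenerate matrices. If $C$ is neutral, the $S\times S$ submatrix has rank one by Lemma~\ref{lem:PN}(c), and~\eqref{eq:cycle} excludes cycles through classes outside $S$. Conversely, under these conditions, \eqref{eq:cycle} is always an equality: both sides vanish if some class is outside $S$. So $N=0$, and the case $\ell=2$ gives $Q=p^2$ and $P=0$. \qed

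\subsection{Completing the Proof}\label{app:complete}

By Proposition~\ref{prop:all}, it suffices to show that each family contains no degenerate tensor and no neutral pair $C\prec C'$.

\paragraph{Part (a)} Let $C$ be symmetric with $P=N=0$. Lemma~\ref{lem:PN}(c) gives $c_\tau^k=\prod_sc_{\tau_s}$, that is,
\begin{equation}\label{eq:power}
C=x^{\otimes k},\qquad x_i=c_i^{1/k}.
\end{equation}
In particular, a symmetric tensor with $p=N=0$ is zero, so none in $\cM$ is degenerate.

Suppose that $x^{\otimes k}\preceq y^{\otimes k}$, where $x$ has at least two positive coordinates. The homophilic entries give $x\le y$. For any $i$, choose $j\ne i$ with $x_j>0$. Then $x_ix_j^{k-1}\ge y_iy_j^{k-1}\ge y_ix_j^{k-1}$, so $x_i=y_i$. Thus, comparable neutral tensors are equal.

\paragraph{Part (b)} Let $C\in\cD$ be degenerate or neutral. By Proposition~\ref{prop:digraph}, no class outside $S$ lies on a cycle, and any two classes of $S$ are joined in both directions. Suppose that a class $i\notin S$ is non-empty. Every non-empty class outside $S$ has an outgoing and an incoming arc. So we can walk from $i$ forwards, and also backwards, until we reach $S$, since a repeated class would close a forbidden cycle. This puts $i$ on a closed walk and hence on a cycle, a contradiction. Therefore $C$ is not degenerate, and a neutral $C$ is a positive rank-one block on $S\times S$, with $|S|\ge2$, padded with zeros.

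Let $C\preceq C'$ be two such matrices. Their sets $S$ coincide, because the diagonal entries give one inclusion and the off-diagonal entries give the other. For distinct $i,j\in S$,
\[
c_ic_j\le c'_ic'_j=c'_{ij}c'_{ji}\le c_{ij}c_{ji}=c_ic_j .
\]
All factors are positive, so $C=C'$.

\paragraph{Part (c)} By Proposition~\ref{prop:forced}, $\cF$ has no degenerate tensor, and the given measure is constant on its neutral tensors. Neutral tensors have $p>0$, and they have $q>0$ because $P+q>0$. So a neutral pair $C\prec C'$ would violate the monotonicity of that measure. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Here $K$ denotes constants that depend only on $k$ and may change from line to line. We write $(x)_r=x(x-1)\cdots(x-r+1)$. Let $L_\tau$ be the number of rows of the array with ordered type $\tau$. In the directed model, $c_\tau=L_\tau$. In the undirected model, $c_\tau$ is the average of $L_{\tau'}$ over the reorderings $\tau'$ of $\tau$, and class $i$ has $D_i=kMa_i$ stubs.

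\subsection{Moment Bounds}

\begin{lemma}\label{lem:moments}
For $M\ge2$, the following hold with some $\kappa=1+K/M$.
\begin{enumerate}
\item[(a)] For any weights $w_\tau\in[0,1]$, we have $\E\big(\sum_\tau w_\tau(L_\tau-\lambda_\tau)\big)^2\le K\sum_\tau w_\tau\lambda_\tau$. In particular, $\E(c_\tau-\lambda_\tau)^2\le K\lambda_\tau$.
\item[(b)] We have $\E(L_\tau)_r\le(\kappa\lambda_\tau)^r$ for all $r\ge1$. Hence $\E(1+\eta)^{L_\tau}\le e^{\kappa\lambda_\tau\eta}$ for $\eta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The stubs in one or two given rows are distributed as independent uniform draws, conditioned on being distinct. This condition has probability at least $1/\kappa\ge1-K/M$. Put $Y=\sum w_\tau L_\tau$ and $\Lambda=\sum w_\tau\lambda_\tau\le M$. Summing over rows and over pairs of rows gives $\E Y\ge\Lambda-K$ and $\E Y^2\le\kappa\Lambda+\kappa\Lambda^2$. Therefore
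\[
\E(Y-\Lambda)^2\le(\kappa-1)\Lambda^2+(\kappa+2K)\Lambda ,
\]
and $(\kappa-1)\Lambda\le K$.

(b) Let $\pi_j$ be the probability that row $j+1$ has type $\tau$, given that the first $j$ rows do. Unless it is zero, $\E(L_\tau)_r$ equals $\prod_{j<r}(M-j)\pi_j$. So it suffices to show $(M-j)\pi_j\le\kappa\lambda_\tau$. In the directed model,
\[
\pi_j=\prod_s\frac{Ma^s_{\tau_s}-j}{M-j}\le\frac{\lambda_\tau}M .
\]
In the undirected model, let $i$ range over the classes in $\tau$, and let $n_i$ be their multiplicities. Put $u=M-j$. By Cauchy--Schwarz, $\sum_in_i^2/D_i\ge k/M$. The AM--GM inequality then gives
\[
\prod_i\Big(1-\frac{jn_i}{D_i}\Big)^{n_i}\le\Big(1-\frac jk\sum_i\frac{n_i^2}{D_i}\Big)^k\le\Big(\frac uM\Big)^k .
\]
Consequently,
\[
\pi_j\le\frac{\prod_i(D_i-jn_i)^{n_i}}{(ku)_k}\le\frac{\lambda_\tau}M\cdot\frac{(ku)^k}{(ku)_k}\le\frac{\lambda_\tau}M\Big(1+\frac Ku\Big),
\]
and $u\pi_j\le\kappa\lambda_\tau$. The last claim follows from $(1+\eta)^L=\sum_r(L)_r\eta^r/r!$.
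\end{proof}

\subsection{Proof of Part (a)}

Since $|h_{rob}|\le1$, we may assume $H\ge2$. We bound $\E h_-$ and $\E h_+$ separately.

\paragraph{The heterophilic term} Put $\lambda'_\tau=\kappa M\prod_s(a^s_{\tau_s}+\ep)$ with $\ep>0$. This is a positive product tensor with $\lambda'_\tau\ge\kappa\lambda_\tau$. Since $H\le M$, for small $\ep$ we have $\sum_i\lambda'_i\le H+K$, and hence $\lambda'_i\le\lambda_i+K$ for each $i$. For $t\ge k\sqrt H$, define
\[
Z_\tau=\lambda'_\tau\prod_s\Big(1+\frac t{\lambda'_{\tau_s}}\Big)^{1/k},\qquad \eta_\tau=t\prod_s(\lambda'_{\tau_s})^{-1/k}.
\]
Then $Z$ is a product tensor with $Z_i=\lambda'_i+t$, and it is symmetric in the undirected model. By H\"older's inequality, $Z_\tau\ge\lambda'_\tau(1+\eta_\tau)$.

We apply Markov's inequality with Lemma~\ref{lem:moments}(b), then $(1+\eta)\ln(1+\eta)\ge\eta$, and then Bernoulli's inequality $(1+\eta)^{t/k}\ge t\eta/k$:
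\[
\Pr(L_\tau>Z_\tau+t)\le e^{\lambda'_\tau\eta_\tau}(1+\eta_\tau)^{-\lambda'_\tau(1+\eta_\tau)-t}\le(1+\eta_\tau)^{-t}\le\frac{k^k}{t^{2k}}\prod_s\lambda'_{\tau_s}.
\]
These bounds sum over all $\tau$ to at most $(k(H+K)/t^2)^k\le KH/t^2$, whatever the number of classes. By Lemma~\ref{lem:moments}(a), also $\sum_i\Pr(c_i<\lambda_i-t)\le KH/t^2$.

If none of these events occurs, then $Z_\tau\ge c_\tau-t$ and $Z_i\le c_i+2t+K$. So
\[
\Pr(N>2t+K)\le KH/t^2\qquad\text{for }t\ge k\sqrt H,
\]
and integration gives $\E N\le K\sqrt H$. When $p\ge H/2$, we have $h_-\le N/p\le2N/H$. By Lemma~\ref{lem:moments}(a), $\Pr(p<H/2)\le K/H$. Therefore $\E h_-\le K/\sqrt H$.

\paragraph{The homophilic excess} Put $W=M-H=\sum_{\tau\in\cT}\lambda_\tau$. This is positive because two classes have stubs. We show that
\begin{equation}\label{eq:EP}
\E P\le KWH^{-\gamma}.
\end{equation}
Let $\Gamma=\min(H,W)$ and
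\[
\Pi_\tau=\cyc{\lambda}_\tau=\prod_s\lambda_{\tau_s},\qquad B_0=\sum_{\tau\in\cT}\Pi_\tau,\qquad B=\sum_{\tau\in\cT}\cyc{C}_\tau .
\]
The two expressions for $\Pi_\tau$ give $B_0\le W^k$ and $B_0\le H^k$, so $B_0\le\Gamma^k$.

On non-zero non-negative vectors, consider $f(x)=\sum_ix_i-\sum_ix_i^k/(\sum_ix_i)^{k-1}$. It is homogeneous of degree one, and it is concave because $(u,v)\mapsto u^k/v^{k-1}$ is convex. Put
\begin{equation}\label{eq:phi}
\phi=f(\lambda_1,\dots,\lambda_m)=B_0/H^{k-1}\le\Gamma^2/H .
\end{equation}
Let $w_i$ be the partial derivatives of $f$ at $(\lambda_1,\dots,\lambda_m)$. They lie in $[0,k]$, by the computation in~\eqref{eq:derivative}. Homogeneity gives $\sum_iw_i\lambda_i=\phi$, and concavity gives $f(c_1,\dots,c_m)\le Y:=\sum_iw_ic_i$.

For $p>0$, we have $p-Q/p^{k-1}=f(c_1,\dots,c_m)-B/p^{k-1}$. Moreover, $B\ge\min(B,B_0)$ and, by convexity, $(H/p)^{k-1}\ge1-(k-1)|p-H|/H$. It follows that
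\begin{equation}\label{eq:three}
P\le|Y-\phi|+(k-1)\phi\,\frac{|p-H|}H+\frac{[B_0-B]_+}{H^{k-1}} .
\end{equation}
This is also true for $p=0$. By Lemma~\ref{lem:moments}(a), the first two terms have expectations at most $K\sqrt\phi$ and $K\phi/\sqrt H$. By~\eqref{eq:phi}, both are at most $KW/\sqrt H$.

For the third term, only the types $\tau\in\cT$ with $\Pi_\tau>0$ matter, and we now sum over these. For each of them,
\[
\Pi_\tau-\cyc{C}_\tau\le\Pi_\tau\sum_{r=0}^{k-1}\Big[1-\frac{c_{\sigma^r\tau}}{\lambda_{\sigma^r\tau}}\Big]_+ .
\]
Since $\Pi_\tau$ is invariant under shifts, Lemma~\ref{lem:moments}(a) gives
\[
\E[B_0-B]_+\le KU,\qquad U=\sum_\tau\Pi_\tau\min(1,\lambda_\tau^{-1/2}).
\]
In the undirected model, $\lambda_\tau^k=\Pi_\tau\le H^k$, so $U\le\sum_\tau\lambda_\tau^{k-1/2}\le H^{k-3/2}W$. In the directed model, we use $\min(1,x^{-1/2})\le x^{-1/k}$, the bound $\Pi_\tau\le\Gamma^k$, and H\"older's inequality:
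\[
U\le\sum_\tau\Pi_\tau^{1-2/k}\,\Pi_\tau^{1/k}\prod_{r=1}^{k-1}\lambda_{\sigma^r\tau}^{1/k}
\le\Gamma^{k-2}B_0^{1/k}W^{1-1/k}\le\Gamma^{k-1}W^{1-1/k}\le H^{k-1-1/k}W .
\]
In both cases, $U\le H^{k-1-\gamma}W$. Together with~\eqref{eq:three}, this proves~\eqref{eq:EP}.

\paragraph{The homophilic term} It remains to bound $q$ from below. Let class $1$ have the largest $\lambda_i$, and put $p'=p-c_1$. The number of stubs outside class $1$ is $M\sum_s(1-a^s_1)\ge M-\lambda_1\ge W$. These stubs lie in the $q+p'$ edges that are not inside class $1$, so $q+p'\ge W/k$.

Since $\sum_i\lambda_i^k\le\lambda_1H^{k-1}$, we have $H-\lambda_1\le\phi\le W^2/H$. Thus $\E p'\le KW^2/H$ by Lemma~\ref{lem:moments}(b). Markov's inequality for $p'$ and Lemma~\ref{lem:moments}(a) for $q$ give, respectively, the two bounds in
\[
\Pr\Big(q<\frac W{2k}\Big)\le K\min\Big(\frac WH,\frac1W\Big)\le\frac K{\sqrt H}.
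\]
Outside this event, $h_+\le P/q\le2kP/W$. Now~\eqref{eq:EP} gives $\E h_+\le KH^{-\gamma}$. Since $|h_{rob}|\le h_++h_-$, part~(a) follows. \qed

\subsection{Proof of Part (b)}

Let $\mu=\E p=M\sum_i(D_i)_k/(kM)_k$. By Lemma~\ref{lem:moments}(b), $\mu\le\kappa H$ is bounded. Also, $\max_ia_i\le(H/M)^{1/k}\to0$, so $\max_iD_i=o(M)$.

Fix $j$ and condition on the contents of $j$ rows. Another row is homophilic with probability $\sum_i(D'_i)_k/(kM-kj)_k$, where $0\le D'_i\le D_i$ and $\sum_i(D_i-D'_i)=kj$. The numerator differs from $\sum_i(D_i)_k$ by at most $k^2j\max_iD_i^{k-1}=o(M^{k-1})$. So this probability is $(\mu+o(1))/M$, uniformly over the contents of the $j$ rows. Hence $\E(p)_r=\mu^r+o(1)$ for every fixed $r$.

The method of factorial moments~\cite[Chapter~6]{jlr} states that non-negative integer random variables whose $r$-th factorial moments tend to $\nu^r$ for all $r$ converge in distribution to a Poisson variable with mean $\nu$. Applying it along subsequences on which $\mu$ converges gives $\Pr(p=0)=e^{-\mu}+o(1)$. On the event $p=0$, every measure with minimal agreement equals $R_{min}$. \qed

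\section{Remaining Proofs}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:scale}}

(a) The cases $\rho=0$ and $\rho=1$ follow from Theorem~\ref{thm:main}, so let $0<\rho<1$. Since $(1-\rho)aa^\top\preceq C$, we have $N=0$. With $e_r=\sum_ia_i^r$, a direct computation gives
\[
p=\rho+(1-\rho)e_2,\qquad q=(1-\rho)(1-e_2),\qquad p^2-Q=\rho^2(1-e_2)+2\rho(1-\rho)(e_2-e_3).
\]
Therefore
\[
\frac Pq=\frac\rho{1-\rho}\cdot\frac{\rho+(1-\rho)b}{\rho+(1-\rho)e_2},\qquad b=\frac{2(e_2-e_3)}{1-e_2}.
\]
The inequalities $e_2^2\le e_3\le e_2^{3/2}\le(e_2+e_2^2)/2$ give $e_2\le b\le2e_2$. So $P/q$ lies between $\rho/(1-\rho)$ and $2\rho/(1-\rho)$, which is the claim.

(b) Since $P\le p$, we have $P\le h_+\le p$. Since $Q\le\delta^{k-1}$, we have $P\ge p-\delta/p$ when $\delta\le p$. For $\delta>p$, this bound is trivial. Finally, $N\le\delta$, so $0\le h_-\le\delta/p$. \qed

\subsection{Proof of Theorem~\ref{thm:mixed}}

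By Lemma~\ref{lem:PN} and the form of the extra sum, $\tilde P$ and $\tilde N$ are continuous, homogeneous of degree one, class-symmetric, and unchanged by empty classes. They vanish when $C^{(k)}=w_ka^{\otimes k}$ for all $k$. Along $\preceq$, the function $\tilde P$ does not decrease and $\tilde N$ does not increase.

If $q=0$, two different classes have homophilic edges, so the extra sum is positive. If $p=0$, then $\tilde N>0$, since a symmetric tensor with $p=N=0$ is zero. So both denominators of $\tilde h$ are positive, and all properties except monotonicity follow as in Proposition~\ref{prop:all}.

Let $C\prec C'$. As before, we may assume that $p$ and $q$ are positive for both collections. The two fractions of $\tilde h$ are increasing functions of $\frac{\tilde P}q\cdot\frac p{p+q}$ and $\frac{\tilde N}p\cdot\frac q{p+q}$. Since $p/(p+q)$ strictly increases, $\tilde h$ strictly increases unless $\tilde P=\tilde N=0$ for both collections. We show that this cannot happen.

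If $\tilde P=\tilde N=0$, each layer is a tensor power by~\eqref{eq:power}. For two layers $x^{\otimes k}$ and $y^{\otimes l}$, the vanishing of the extra sum gives $x_i^ky_j^l\le x_i^{k-1}x_j\,y_j^{l-1}y_i$. Hence $x_iy_j\le x_jy_i$ for all $i\ne j$, and exchanging $i$ and $j$ gives equality. So the vectors of the non-zero layers are proportional. Since two classes are non-empty, each of these vectors has at least two positive coordinates. This applies to both $C$ and $C'$.

By part~(a) of Appendix~\ref{app:complete}, every non-zero layer of $C$ equals the corresponding layer of $C'$. If a layer of $C$ is zero, the corresponding layer of $C'$ has no heterophilic edges. Its vector then has at most one positive coordinate, so it is zero too. Thus $C=C'$, a contradiction. \qed

\end{document}
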